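# Competitive Many-to-One Matching with Arbitrary Returns to Skill

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms hire workforces from an atomless population of workers whose skills fill an interval, and output depends smoothly on mean workforce skill. Kolotilin and Wolitzky (2026) characterize competitive equilibrium in this market under two assumptions: increasing differences and decreasing returns to skill. I characterize it under each assumption alone. With strictly increasing differences, an atomless interval of firm types, and any pattern of returns, the equilibrium matching is unique and strictly increasing, but it can jump. It is identified by their condition on the marginal value of skill, together with tangent conditions at the gaps in its range. With decreasing returns and unordered firm types, wages are given by an explicit max-min formula. In the first setting, this formula, differentiability of wages, and the usual comparative statics in the supply of skill each hold for all type distributions if and only if every firm's output is either concave or convex in skill.

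**Keywords:** matching, competitive equilibrium, segregation, compression, majorization, non-concave production.

## 1. Introduction

Returns to the skill of a group need not be increasing everywhere or decreasing everywhere. A laboratory may produce little until its staff can operate its equipment, and gain little from skill far above that level. A class may need a minimum of preparation before a demanding curriculum pays off. Output is then S-shaped in the group's skill. With several thresholds, its curvature changes several times.

Who works with whom under such technologies? Is equilibrium unique, and can it be recognized from marginal conditions? Does a better labor force give every firm better employees?

Kolotilin and Wolitzky (2026), henceforth KW, provide a model in which to ask these questions. A firm of productivity $x$ produces $v(x,z)$ with a workforce of mean skill $z$, and workers can be mixed across firms in any way. Their central characterization (their Theorem 4) assumes $v_{xz}>0$ and $v_{zz}<0$. It shows that the equilibrium matching $z=T(x)$ is unique, continuous, and strictly increasing. A single condition identifies it: the marginal value of skill, $v_z(x,T(x))$, increases with $x$ and is constant across firms that draw on a common pool of workers. KW also show that $v_{zz}\geq0$ leads to complete segregation by skill. Neither result covers technologies whose curvature changes sign.

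My main result, Theorem 2, removes the assumption on curvature. It requires strictly increasing differences, a continuous marginal product, and atomless type distributions with interval supports. The equilibrium matching is still unique and strictly increasing. But it can jump, so that a range of workforce qualities is missing from the market. KW's condition then no longer identifies it: in a simple example, a continuum of matchings satisfy that condition.

What completes the characterization is a rule for jumps. Draw the tangents to a firm's production function at the two ends of its jump. They must meet at the skill that the firm would employ under complete segregation, and output must lie below their upper envelope between the two ends. A one-sided version applies to the lowest and highest firms. These conditions are local, and total output need not be concave in the matching, yet they are necessary and sufficient.

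Theorem 3 removes the other assumption. If returns are decreasing, firm types may lie in any compact metric space and need not be ordered. The marginal wage is then a max-min of market-clearing prices that are computed directly from the primitives. This also solves KW's own case explicitly, which they do for the subclass of convex-loss technologies.

Theorem 4 returns to the setting of Theorem 2 and finds exactly where the familiar conclusions end. The max-min formula holds for all type distributions if and only if each firm's output is concave or convex in skill. The same condition is necessary and sufficient for wages to be free of kinks, and for a better labor force always to improve every firm's workforce. Under any other technology, making workers more skilled can leave a positive mass of firms with strictly less skilled employees.

**Related Literature.** The model, the existence of equilibrium, and the decomposition into segregation and compression intervals are due to KW. Their convex-loss case builds on the weak monotone rearrangement of Backhoff-Veraguas, Beiglböck, and Pammer (2020). Beiglböck et al. (2025) develop general duality for such weak transport problems.

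With identical firms, the model is that of Saint-Paul (2001), or equivalently linear Bayesian persuasion. Arbitrary curvature is well understood in that case (Dworczak and Martini, 2019; Kleiner, Moldovanu, and Strack, 2021; Arieli et al., 2023). My tangent conditions carry the geometry of Dworczak and Martini's price function over to heterogeneous firms.

Toikka (2011) extends ironing to concave objectives, and Kang and Watt (2026) use it to solve a strictly concave program with majorization constraints. Augias (2026) weakens concavity but does not treat majorization constraints. My sufficiency proof combines the single-crossing argument from screening with the device of inverting the allocation, as in Nöldeke and Samuelson (2007).

The formula in Theorem 3 is patterned on the max-min formula of isotonic regression (Barlow et al., 1972). The finite version of that problem is separable concave maximization over a polymatroid, for which Fujishige (1980) and Groenevelt (1991) give decomposition algorithms. Curello and Sinander (2022) find the shapes of payoffs that permit prior-free comparative statics of informativeness in persuasion. Theorem 4 asks a similar question about first-order shifts in skills.

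Section 2 sets out the model, and Section 3 derives the properties of wages that need neither assumption. Section 4 contains the main result. Section 5 treats unordered firms, Section 6 comparative statics, and Section 7 the limits of the analysis. Proofs are in Appendix A.

## 2. Model

I use the mean-measurable model of KW. Firm types $x$ lie in a compact metric space $X$ and have a distribution $F$ with full support. Worker skills $y$ lie in $Y=[\underline y,\overline y]$ and have an atomless distribution $G$ with full support. Distributions on an interval are identified with their cdfs, and "increasing" means weakly increasing.

Each firm hires a unit mass of workers. If their mean skill is $z$, it produces $v(x,z)$. Throughout, $v$ and its partial derivative $v_z$ are continuous on $X\times Y$.

By Blackwell (1953), a distribution $H$ of workforce means can be formed from the population if and only if

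$$k(y):=\int_{\underline y}^{y}\big(G(s)-H(s)\big)\,ds\geq0\quad\text{for all }y\in Y,\qquad k(\overline y)=0. \tag{1}$$

Call such an $H$ *feasible*. An *assignment* is a distribution $J$ on $X\times Y$ whose first marginal is $F$ and whose second marginal $H$ is feasible.

**Definition 1.** A *competitive equilibrium* consists of an assignment $J$, a continuous profit function $p$ on $X$, and a convex Lipschitz wage schedule $q$ on $Y$, such that $\mathbb E_H[q]=\mathbb E_G[q]$ and

$$p(x)+q(z)\geq v(x,z)\quad\text{for all }(x,z),\quad\text{with equality on }\operatorname{supp}(J).$$

Thus each firm maximizes profit, and the wages that firms pay add up to those that workers receive. This is Definition 2 of KW. They also ask that $p$ be Lipschitz, which is automatic when $v$ is.

## 3. Existence and Wages

Some properties of equilibrium do not depend on the shape of $v$.

**Theorem 1.**

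1. *A competitive equilibrium exists. The equilibrium assignments are those that maximize $\mathbb E_J[v]$, and each of them forms an equilibrium with any equilibrium prices $(p,q)$.*
2. *In equilibrium, $q$ is affine on every interval on which $k>0$, and $v_z(x,z)=q'(z)$ for $J$-almost all $(x,z)$.*
3. *In equilibrium, $v_z(x,z)$ has the same distribution under $J$ as $q'(y)$ has under $G$. Hence equilibrium prices are unique up to replacing $(p,q)$ by $(p-c,q+c)$.*

Part 1 and the first claim of part 2 are due to KW. The appendix gives short proofs under the present regularity assumptions. Part 3 says that the marginal wage of the worker at a given rank is the marginal product of skill at the same rank, however firms are sorted. The reason is that workers are mixed only within ranges of skill over which the marginal wage is constant.

## 4. Arbitrary Returns to Skill

This section keeps increasing differences and leaves the curvature of $v(x,\cdot)$ unrestricted.

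**Assumption 1.** $X=[\underline x,\overline x]$, $F$ is atomless, and $v_z(x,z)$ is strictly increasing in $x$.

### 4.1. Equilibrium Characterization

Let $S=G^{-1}\circ F$, which is continuous and strictly increasing. Firm $x$ hires skill $S(x)$ when workforces are segregated and assortatively matched. A *matching* is an increasing function $T:X\to Y$ such that

$$K(x):=\int_{\underline x}^{x}(T-S)\,dF\geq0\quad\text{for all }x\in X,\qquad K(\overline x)=0. \tag{2}$$

I normalize $T$ to be right-continuous, and continuous at $\overline x$. As in KW, the *compression intervals* are the connected components of the open set $\{K>0\}$. The *marginal value of skill* at firm $x$ is

$$\lambda(x)=v_z(x,T(x)).$$

Write $T_+(x)=T(x)$, and let $T_-(x)$ be the left limit, with $T_-(\underline x)=T(\underline x)$. The tangents to $v(x,\cdot)$ at these two points are

$$\ell_x^{\pm}(z)=v(x,T_\pm(x))+v_z(x,T_\pm(x))\,\big(z-T_\pm(x)\big).$$

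The *gap* of an interior firm is $I(x)=[T_-(x),T_+(x)]$. The gaps of the extreme firms are $I(\underline x)=[\underline y,T(\underline x)]$ and $I(\overline x)=[T(\overline x),\overline y]$. The gaps cover $Y$, and no workforce has its mean in the interior of a gap.

**Theorem 2.** *Suppose that Assumption 1 holds.*

1. *The equilibrium assignment is unique. It is the distribution of $(x,T(x))$ for a strictly increasing matching $T$.*
2. *A matching $T$ is the equilibrium matching if and only if it satisfies the following conditions.*
   - **(A)** *$\lambda$ is increasing on $X$ and constant on each compression interval.*
   - **(B)** *$\ell_x^-(S(x))=\ell_x^+(S(x))$ for every $x$.*
   - **(C)** *$v(x,z)\leq\max\{\ell_x^-(z),\ell_x^+(z)\}$ for every $x$ and every $z\in I(x)$.*
3. *The equilibrium prices are exactly the pairs*

$$q(y)=c+\int_{\underline y}^{y}\lambda(S^{-1}(s))\,ds,\qquad p(x)=v(x,T(x))-q(T(x)),\qquad c\in\mathbb R. \tag{3}$$

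Condition (A) is KW's. Conditions (B) and (C) hold trivially at interior points where $T$ is continuous, so they need checking only at jumps and at the two extreme firms.

To interpret (B), read $\ell_x^\pm(y)$ as the contribution of a worker of skill $y$ to a firm $x$ whose workforce is $T_\pm(x)$. Suppose that $T$ jumps at a point where $K(x)=0$. Workers below $S(x)$ are then employed below the jump, and the others above it. The worker on the boundary must be worth the same on both sides, or else moving the jump would raise output. If instead the jump lies inside a compression interval, (A) makes the two tangents parallel and (B) makes them coincide.

Condition (C) says that firm $x$ does not want any of the missing workforces in its own gap. Increasing differences then ensures that no other firm wants them. By (3), wages have a kink at $S(x)$ exactly when $\lambda$ jumps at $x$.

**Remark 1 (Decreasing Returns).** If each $v(x,\cdot)$ is strictly concave, an upward jump of $T$ is a downward jump of $\lambda$. So (A) implies that $T$ is continuous. Then (B) is trivial, and (C) holds because a concave function lies below its tangents. Theorem 2 thus contains Theorem 4 of KW, and (3) combines the three branches of their wage formula.

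**Remark 2 (Identical Firms).** In linear persuasion, the price function also has kinks where neighboring tangents meet. There, a pooled interval can be taken to collapse to one or two atoms (Kleiner, Moldovanu, and Strack, 2021; Arieli et al., 2023). Under Assumption 1, $H$ has no atoms, and each compression interval contains a continuum of different workforces.

### 4.2. Conditions for Simple Matching Patterns

The shape of the technology limits where jumps can occur.

**Corollary 1.** *Suppose that Assumption 1 holds, and let $T$ be the equilibrium matching.*

1. *If $T$ jumps at $x$ and $v(x,\cdot)$ is concave or convex on $I(x)$, then $v(x,\cdot)$ is affine on $I(x)$.*
2. *If $n$ points divide $Y$ into intervals on each of which every $v(x,\cdot)$ is strictly concave or strictly convex, then $T$ has at most $n$ jumps.*
3. *Suppose that, for some interior $\zeta$, every $v(x,\cdot)$ is strictly convex below $\zeta$ and strictly concave above it. Then there is $x^*<\overline x$ such that $T=S$ on $[\underline x,x^*)$, while on $[x^*,\overline x]$ the matching is continuous and $T\geq\zeta$. If $T$ jumps at $x^*$, then $\ell^+_{x^*}(S(x^*))=v(x^*,S(x^*))$.*

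Part 3 describes a two-tier market. It is the counterpart of upper censorship under S-shaped payoffs (Kolotilin, Mylovanov, and Zapechelnyuk, 2022).

For an example, let $F=U[-1,1]$ and $G=U[-3,3]$, so that $S(x)=3x$. Let

$$v(x,z)=xz+u(z),\qquad u(z)=\begin{cases}3z^2/2,&z\leq0,\\-z^2/2,&z\geq0.\end{cases}$$

Adding a large multiple of $z$ would make output increasing in skill without changing the matching. For $t\in[1/11,1/2]$, consider

$$T_t(x)=\begin{cases}3x,&x<-t,\\x+1-t,&x\geq-t.\end{cases}$$

Each $T_t$ is a matching with the single compression interval $(-t,1)$. Its marginal value of skill is $10x$ below $-t$ and $t-1$ from there on. So every $T_t$ satisfies (A).

The tangent to $u$ at $d>0$ meets the convex branch only at $-d$. Condition (B) therefore reads $3t=1-2t$, which selects $t=1/5$. Condition (C) then holds, by convexity on $[-3/5,0]$ and concavity on $[0,3]$. In equilibrium, mean workforce skill jumps from $-3/5$ to $3/5$, skipping the middle fifth of the skill distribution. The marginal wage jumps up by $6/5$ at $y=-3/5$.

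## 5. Arbitrary Firm Heterogeneity

I now drop Assumption 1 and assume decreasing returns. Firms may differ in many dimensions, and their marginal product curves may cross any number of times.

Let $\Phi(r,z)=F(\{x:v_z(x,z)\leq r\})$. At a constant marginal wage $r$, this is the share of firms that do not gain from raising mean skill above $z$. For $a<b$ in $Y$, define

$$R(a,b)=\min\Big\{r\in\mathbb R:\int_a^b\Phi(r,z)\,dz\geq\int_a^bG(z)\,dz\Big\}. \tag{4}$$

The minimum exists because, after division by $b-a$, the left side is a cdf in $r$ and the right side lies in $(0,1)$. The number $R(a,b)$ is the price that clears the market for skill when every firm's demand and every worker's skill are truncated to $[a,b]$.

**Theorem 3.** *Suppose that $v(x,\cdot)$ is concave for every $x\in X$.*

1. *At every interior $y$ at which the equilibrium wage schedule is differentiable,*

$$q'(y)=\sup_{a\in[\underline y,y)}\ \inf_{b\in(y,\overline y]}R(a,b). \tag{5}$$

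2. *If each $v(x,\cdot)$ is strictly concave, the equilibrium assignment is unique. Firm $x$ hires $T(x)=\underline y+\int_Y\mathbf 1\{v_z(x,y)>q'(y)\}\,dy$, and $T$ is continuous.*

A convex function has only countably many kinks, so (5) determines wages up to a constant. Firms affect wages only through $\Phi$. It does not matter whether the firms that value skill most at one level are the same as those that value it most at another.

**Remark 3 (S-Shaped Returns).** Theorem 3 reduces the two-tier market of Corollary 1 to one unknown. The firms above $x^*$ and the workers above $S(x^*)$ form a market of their own. In that market, $T$ satisfies (A)–(C) for the concave technology with marginal product $v_z(x,\max\{z,\zeta\})$. Formula (5), applied to that market, gives wages in the upper tier. Only $x^*$ remains to be found from Theorem 2.

## 6. Comparative Statics

KW show that a first-order improvement in skills lowers marginal wages and raises every firm's workforce (their Theorem 7). Formula (5) explains this result and extends it to unordered firms with strictly concave output, since lowering $G$ pointwise lowers every $R(a,b)$. The next theorem determines how far it extends beyond concavity.

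Distributions below range over those that are atomless with full support. Hats denote equilibrium objects under $(F,\hat G)$.

**Theorem 4.** *Let $X$ be an interval and let $v_z$ be strictly increasing in $x$. The following statements are equivalent.*

1. *For each $x$, the function $v(x,\cdot)$ is concave on $Y$ or convex on $Y$.*
2. *For all $(F,G)$, the wage schedule is differentiable.*
3. *For all $(F,G)$, formula (5) holds almost everywhere.*
4. *For all $F$ and all $\hat G\leq G$, we have $\hat q'\leq q'$ almost everywhere.*
5. *For all $F$ and all $\hat G\leq G$, we have $\hat T\geq T$.*

*If statement 1 fails, there are $F$ and $\hat G\leq G$ with smooth positive densities such that both matchings jump, both wage schedules have kinks, and $\hat T<T$ for a positive mass of firms.*

To see why the comparative statics can reverse, take the function $u$ from Section 4.2 and nearly identical firms. Let most workers have skill $-d<0$ and a few have very high skill. Some firms hire only low-skill workers. The others mix the two kinds up to mean skill $d$, where the tangent to $u$ passes through $(-d,u(-d))$.

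Now let the low-skill workers improve, so that $d$ falls. The tangent becomes steeper and touches $u$ earlier. The return to skill rises, the high-skill workers are spread over more firms, and the best workforces become worse. The proof finds this configuration, or its mirror image, in every function that is neither concave nor convex.

## 7. Discussion

Two limits of the analysis deserve mention.

**Dropping Both Assumptions.** Take any twice continuously differentiable surplus $w(x,z)$, and let $v=w+Nz^2$, with $N$ so large that $v$ is strictly convex in $z$. No firm then chooses a workforce inside an interval where $q$ is affine. Theorem 1 and (7) below give $H=G$. The equilibrium assignments are therefore the optimal transport plans for $w$. A characterization that used neither assumption would have to cover every smooth transport problem on the line.

**Closed Forms.** For general curvature, Theorem 2 gives conditions with exactly one solution, but it does not give a formula for that solution. Theorem 4 shows that (5) cannot be such a formula. I do not know whether another one exists.

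## Appendix A: Proofs

One-sided derivatives of $q$ are written $q'_\pm$. At an endpoint of $Y$, both symbols denote the one derivative that exists.

### A.1. Existence and Wages

Two facts about a feasible $H$ are used repeatedly. First, for convex Lipschitz $q$, integrating by parts twice gives

$$\mathbb E_G[q]-\mathbb E_H[q]=\int_Y k\,dq'\geq0. \tag{6}$$

Equality holds if and only if $q$ is affine on every interval on which $k>0$. Second,

$$k(y)=0\quad\Longrightarrow\quad H(y-)=H(y)=G(y). \tag{7}$$

Indeed, a zero of $k$ is a minimum, so its one-sided derivatives give $H(y)\leq G(y)\leq H(y-)$. At an endpoint, the missing inequality is trivial.

**Proof of Theorem 1.** *Part 1.* Let $C=\max|v_z|$. Let $Q$ be the set of convex $(C+1)$-Lipschitz functions on $Y$ that vanish at $\underline y$. Let $\mathcal J$ be the set of distributions on $X\times Y$ with first marginal $F$. Both sets are convex and compact, in the uniform and weak topologies respectively. The function

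$$(J,q)\mapsto\mathbb E_J[v(x,z)-q(z)]+\mathbb E_G[q]$$

is continuous and affine in each argument. By the minimax theorem (Sion, 1958), it has a saddle point $(J,q)$, with $J$ maximizing and $q$ minimizing. Let $H$ be the second marginal of $J$, and set $p(x)=\max_z\{v(x,z)-q(z)\}$. Then $p+q=v$ on $\operatorname{supp}(J)$, and $q$ minimizes $\mathbb E_G[q]-\mathbb E_H[q]$ over $Q$.

Define $\tilde q\in Q$ by truncating $q'$ to $[-C,C]$. The function $q-\tilde q$ strictly decreases where $q'<-C$, is constant where $|q'|\leq C$, and strictly increases where $q'>C$. Every profit function $v(x,\cdot)-q$ strictly increases on the first region and strictly decreases on the last. So $H$ is concentrated on the minimizers of $q-\tilde q$. Optimality of $q$ gives

$$\mathbb E_G[q-\tilde q]\leq\mathbb E_H[q-\tilde q]=\min(q-\tilde q).$$

Since $G$ has full support, $q=\tilde q$, and so $|q'|\leq C$.

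It follows that $q+\varepsilon\phi\in Q$ for each convex Lipschitz $\phi$ with $\phi(\underline y)=0$ and all small $\varepsilon>0$. Hence $\mathbb E_G[\phi]\geq\mathbb E_H[\phi]$ for all such $\phi$, which gives (1). As $0\in Q$, we also have $\mathbb E_G[q]\leq\mathbb E_H[q]$. So $(J;p,q)$ is an equilibrium.

Now let $(J;p,q)$ be any equilibrium, and let $J'$ be any assignment, with second marginal $H'$. Then

$$\mathbb E_{J'}[v]\leq\mathbb E_F[p]+\mathbb E_{H'}[q]\leq\mathbb E_F[p]+\mathbb E_G[q]=\mathbb E_J[v].$$

Both inequalities bind if and only if $(J';p,q)$ is an equilibrium. This proves part 1.

*Part 2.* The first claim follows from (6). The kinks of $q$ and the endpoints of $Y$ are therefore countably many zeros of $k$, and by (7) they form an $H$-null set. At any other $z$ with $(x,z)\in\operatorname{supp}(J)$, the firm's first-order condition gives $v_z(x,z)=q'(z)$.

*Part 3.* Fix $r$, and let $a=\inf\{y:q'_+(y)>r\}$, with $a=\overline y$ if the set is empty. Either $a$ is an endpoint or $q$ is not affine near $a$. So $k(a)=0$. By (7), the event $q'>r$ has probability $1-G(a)$ under both $H$ and $G$. Together with part 2, this gives the equality of distributions.

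By part 1, all equilibrium wage schedules support the same $J$. Their derivatives are thus increasing functions with the same distribution under $G$. Since $G$ is atomless with full support, they agree outside a countable set. Finally, $p(x)=\max_z\{v(x,z)-q(z)\}$ for all $x$, because $F$ has full support. ∎

### A.2. Equilibrium Characterization

Assumption 1 holds in this subsection. The first lemma extends facts in KW to matchings with jumps.

**Lemma 1.** *Let $T:X\to Y$ be increasing and normalized, and let $H$ be its distribution under $F$. Then $H$ is feasible if and only if $T$ is a matching. In that case:*

1. *$k(S(x))=0$ if and only if $K(x)=0$.*
2. *If $K(x)=0$, then $S(x)\in I(x)$.*
3. *If $x$ lies in a compression interval $(a,b)$, then $I(x)\subset(S(a),S(b))$.*

*Proof.* We have $k(y)=\mathbb E_F[(y-S)^+]-\mathbb E_F[(y-T)^+]$. Since $T$ is increasing, the last expectation equals $\max_{x'}\int_{\underline x}^{x'}(y-T)\,dF$. Therefore

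$$k(S(x))=\min_{x'\in X}\Big\{K(x')+\int_{x'}^{x}\big(S(x)-S(s)\big)\,F(ds)\Big\}. \tag{8}$$

The oriented integral is zero at $x'=x$ and strictly positive otherwise. Also, $k(\overline y)=K(\overline x)$. These observations give the equivalence and part 1.

Part 2 holds by definition at the endpoints. At an interior zero of $K$, the inequality $T_+(x)<S(x)$ would make $K$ negative just to the right of $x$. Likewise, $T_-(x)>S(x)$ would make it negative just to the left.

For part 3, if $T_-(x)\leq S(a)$, then $T<S$ on $(a,x)$, so $K(x)<K(a)=0$. If $T_+(x)\geq S(b)$, then $T>S$ on $(x,b)$, so $K(x)<K(b)=0$. Both are impossible. ∎

**Lemma 2.** *Let $T$ be a matching that satisfies (A), and define $(p,q)$ by (3). Conditions (B) and (C) hold at $x$ if and only if both $T_-(x)$ and $T_+(x)$ maximize $v(x,\cdot)-q$ over $I(x)$. In that case, $p(x)+q=\max\{\ell_x^-,\ell_x^+\}$ on $I(x)$.*

*Proof.* By (A), $q$ is convex, and it is affine on $[S(a),S(b)]$ for each compression interval $(a,b)$. Moreover, $q'_\pm(S(x))=v_z(x,T_\pm(x))$. Let $\tau^\pm$ be the lines through $(S(x),q(S(x)))$ with these slopes. Both lie below $q$. I claim that

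$$q(T_\pm(x))=\tau^\pm(T_\pm(x))\qquad\text{and}\qquad q=\max\{\tau^-,\tau^+\}\ \text{ on }I(x). \tag{9}$$

If $K(x)>0$, part 3 of Lemma 1 gives $q=\tau^-=\tau^+$ on $I(x)$.

Suppose that $K(x)=0$, so that $S(x)\in I(x)$. If $T_+(x)>S(x)$, then $K>0$ just to the right of $x$. So $(x,b)$ is a compression interval for some $b$, and $T_+(x)\leq S(b)$ by Lemma 1. Hence $q=\tau^+$ on $[S(x),T_+(x)]$. In the same way, if $T_-(x)<S(x)$, then $q=\tau^-$ on $[T_-(x),S(x)]$. At the extreme firms, $\tau^-=\tau^+$ and $T_-=T_+$ by convention. This proves (9).

By (9), $\ell_x^\pm-\tau^\pm$ is the constant $v(x,T_\pm(x))-q(T_\pm(x))$. Since $\tau^-$ and $\tau^+$ agree at $S(x)$, condition (B) says that these two constants are equal, so that both equal $p(x)$. Given (B), equation (9) yields $\max\{\ell_x^-,\ell_x^+\}=p(x)+q$ on $I(x)$. Condition (C) then says that $v(x,\cdot)-q\leq p(x)$ on $I(x)$. ∎

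**Proof of Theorem 2.** *Step 1: Uniqueness.* Fix equilibrium prices $(p,q)$, and let $\Gamma(x)$ be the set of maximizers of $v(x,\cdot)-q$. Take $x<x'$, $z\in\Gamma(x)$, and $z'\in\Gamma(x')$. Adding the two optimality inequalities gives

$$\int_z^{z'}\big(v_z(x',s)-v_z(x,s)\big)\,ds\geq0,$$

so $z\leq z'$. Hence $\Gamma(x)$ is a singleton outside a countable set, which is $F$-null. Since $\Gamma$ has a closed graph, it has a normalized increasing selection $T$, and $T_\pm(x)\in\Gamma(x)$ for all $x$. By Theorem 1, every equilibrium assignment is the distribution of $(x,T(x))$. By Lemma 1, $T$ is a matching.

*Step 2: Necessity and prices.* By Theorem 1, $\lambda=q'_+\circ T$ holds $F$-almost everywhere, and the increasing functions $q'_+\circ T$ and $q'_+\circ S$ have the same distribution under $F$. So $\lambda=q'_+\circ S$ on a set of full measure, which is dense. Both functions are right-continuous, and continuous at $\overline x$, so they agree everywhere.

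This gives (3). Since adding a constant to $q$ and subtracting it from $p$ preserves equilibrium, part 3 follows. It also shows that $\lambda$ is increasing. For a compression interval $(a,b)$, Lemma 1 gives $k>0$ on $(S(a),S(b))$. So $q$ is affine there, and $\lambda$ is constant on $(a,b)$. Thus (A) holds. Conditions (B) and (C) follow from Lemma 2 and $T_\pm(x)\in\Gamma(x)$.

Suppose that $T$ equals a constant $z$ on an open interval. Since $S$ is strictly increasing, $K$ cannot vanish throughout this interval. By (A), $v_z(\cdot,z)$ is then constant on a subinterval, contrary to Assumption 1. So $T$ is strictly increasing, which completes part 1.

*Step 3: Sufficiency.* Let $T$ be any matching that satisfies (A)–(C), and define $(p,q)$ by (3). Then $q$ is convex and Lipschitz. By Lemma 1 and (6), $\mathbb E_H[q]=\mathbb E_G[q]$. It remains to show that $T(x)$ maximizes $v(x,\cdot)-q$ over all of $Y$.

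For each $z\in Y$, choose a firm $\xi(z)$ whose gap contains $z$. The gaps are ordered, so $\xi$ is increasing. Also, $\xi(z)\leq x$ if $z<T(x)$, and $\xi(z)\geq x$ if $z>T(x)$. Define the Lipschitz function

$$M(z)=q(z)-\int_{\underline y}^{z}v_z(\xi(s),s)\,ds.$$

First take an interior $z$ that lies in no nondegenerate gap, and let $x=\xi(z)$. Then $I(x)=\{z\}$, so $T$ is continuous at $x$ and $T(x)=z$. By Lemma 1, either $z=S(x)$, or $z$ and $S(x)$ lie in an open interval on which $q$ is affine. In both cases, $q'(z)=\lambda(x)=v_z(\xi(z),z)$. Thus $M'=0$ almost everywhere outside the nondegenerate gaps.

Next, $\xi=x$ in the interior of $I(x)$, so

$$M(z)-M(T(x))=p(x)+q(z)-v(x,z)\qquad\text{for }z\in I(x). \tag{10}$$

By Lemma 2, this expression is nonnegative and vanishes at $T_\pm(x)$. So $M'$ integrates to zero over the gap of each interior firm. There are countably many nondegenerate gaps, and $M$ is absolutely continuous. Hence $M(T(x))$ equals the same number $M_0$ for all $x$. By (10), $M\geq M_0$ on $Y$.

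For any $x$ and $z$, it follows that

$$p(x)+q(z)-v(x,z)=M(z)-M_0+\int_{T(x)}^{z}\big(v_z(\xi(s),s)-v_z(x,s)\big)\,ds\geq0,$$

because the integrand is nonnegative for $s>T(x)$ and nonpositive for $s<T(x)$. Therefore $p(x)=\max_z\{v(x,z)-q(z)\}$, which is continuous. The equality $p+q=v$ holds on the graph of $T$ and on its closure. So $T$ is the equilibrium matching. ∎

**Proof of Corollary 1.** *Part 1.* If $v(x,\cdot)$ is concave on $I(x)$, its slope at $T_-(x)$ is at least its slope at $T_+(x)$. Condition (A) gives the reverse inequality, so the function is affine on $I(x)$. If it is convex on $I(x)$, it lies above both tangents there, so by (C) it equals their maximum. Being differentiable, it is again affine.

*Part 2.* By part 1, the interior of each jump contains one of the $n$ points. These interiors are disjoint.

*Part 3.* If $K(x)>0$, then $q$ is affine near the interior point $T(x)$, by Lemma 1. A strictly convex function has no interior local maximum, so $T(x)\geq\zeta$. Hence $K=0$, and therefore $T=S$, on the initial interval where $T<\zeta$. Since $S(\overline x)>\zeta$ and $T$ is right-continuous, this interval is $[\underline x,x^*)$ for some $x^*<\overline x$. Part 1 excludes jumps above $x^*$. At a jump at $x^*$, we have $T_-(x^*)=S(x^*)$, and the last claim is (B). ∎

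### A.3. The Max-Min Formula

The next lemma does not use Assumption 1.

**Lemma 3.** *Let $(J;p,q)$ be an equilibrium in which $v(x,\cdot)-q$ is quasiconcave for every $x$. Then, for every interior $y$, the right side of (5) lies in $[q'_-(y),q'_+(y)]$.*

*Proof.* If $(x,z')\in\operatorname{supp}(J)$, the function $v(x,\cdot)-q$ increases up to $z'$ and decreases afterward. Thus

$$v_z(x,z)\geq q'_+(z)\ \text{ for }z<z',\qquad v_z(x,z)\leq q'_-(z)\ \text{ for }z>z'. \tag{11}$$

*Upper bound.* Fix $r>q'_+(y)$, and let $b=\sup\{z:q'_-(z)<r\}$. Then $b>y$. Either $b=\overline y$ or $q$ is not affine near $b$, so $k(b)=0$. For $z<b$, (11) shows that $z'<z$ implies $v_z(x,z)<r$. Hence $\Phi(r,z)\geq H(z-)$. For every $a<y$,

$$\int_a^b\Phi(r,z)\,dz\geq\int_a^bH(z)\,dz=\int_a^bG(z)\,dz+k(a)\geq\int_a^bG(z)\,dz.$$

So $R(a,b)\leq r$ for every $a<y$, and the right side of (5) is at most $r$.

*Lower bound.* Fix $r<q'_-(y)$, and let $a=\inf\{z:q'_+(z)>r\}$. Then $a<y$, and $k(a)=0$ as before. For $z>a$ and $(x,z')\in\operatorname{supp}(J)$, (11) gives

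$$\mathbf 1\{v_z(x,z)\leq r\}\leq\mathbf 1\{z'\leq z\}. \tag{12}$$

Take any $b>y$. Integrating (12) over $J$ and over $z\in(a,b)$ yields

$$\int_a^b\Phi(r,z)\,dz\leq\int_a^bG(z)\,dz-k(b). \tag{13}$$

If $k(b)=0$, this inequality is strict. Indeed, by (7), the event $z'\in(a,b)$ then has probability $G(b)-G(a)>0$. On this event, optimality gives $v_z(x,z')\geq q'_-(z')>r$. By continuity, (12) is strict for all $z$ slightly above $z'$.

So the left side of (13) is always strictly less than $\int_a^bG$. Hence $R(a,b)>r$ for every $b>y$, and the right side of (5) is at least $r$. ∎

**Proof of Theorem 3.** Each $v(x,\cdot)-q$ is concave, so Lemma 3 gives part 1. Under strict concavity, this function has a unique maximizer $T(x)$, which is continuous in $x$ by the maximum theorem. Its derivative, where it exists, is positive below $T(x)$ and negative above it. This gives the formula for $T$. By Theorem 1, every equilibrium assignment is concentrated on the graph of $T$. ∎

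### A.4. Comparative Statics

**Proof of Theorem 4.** I show that $1\Rightarrow2$ and $1\Rightarrow3\Rightarrow4\Rightarrow5$. I then prove the final claim, which gives $2\Rightarrow1$ and $5\Rightarrow1$.

*$1\Rightarrow2$.* By Corollary 1, $v(x,\cdot)$ is affine on $I(x)$ at every jump. So $\lambda$ is continuous, and $q$ is differentiable by (3).

*$1\Rightarrow3$.* Use $\xi$ and $M$ from the proof of Theorem 2. At a jump, $v(x,\cdot)=\ell_x^-=\ell_x^+$ on $I(x)$. So $M=M_0$ on $I(x)$, by Lemma 2 and (10). Hence $q'(z)=v_z(\xi(z),z)$ almost everywhere on $[T(\underline x),T(\overline x)]$.

In the interior of $I(\underline x)$, Lemma 2 gives $q'(z)=\lambda(\underline x)$, and this is at most $v_z(\underline x,z)$. The inequality is clear if $v(\underline x,\cdot)$ is concave. If it is convex, (C) forces it to equal its tangent on $I(\underline x)$. Similarly, $q'(z)\geq v_z(\overline x,z)$ in the interior of $I(\overline x)$.

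Thus $q'(z)\leq v_z(\xi(z),z)\leq v_z(x,z)$ for almost all $z<T(x)$, and the reverse inequalities hold for almost all $z>T(x)$. So each $v(x,\cdot)-q$ is quasiconcave, and Lemma 3 applies.

*$3\Rightarrow4$.* If $\hat G\leq G$, then $\hat R\leq R$ by (4).

*$4\Rightarrow5$.* Suppose that $z=T(x)$ is the unique maximizer of $v(x,\cdot)-q$. For any $z'<z$,

$$v(x,z)-v(x,z')>q(z)-q(z')\geq\hat q(z)-\hat q(z'),$$

so $\hat T(x)\geq z$. This covers all but countably many $x$. The normalization of the matchings extends it to every $x$.

*The final claim.* Suppose that $u=v(x_0,\cdot)$ is neither concave nor convex.

*Step 1: Two tangent lines.* Since $u'$ is not monotone, there are $a_0<c<b$ such that $u'(c)$ is strictly above both $u'(a_0)$ and $u'(b)$, or strictly below both. Replacing $v(x,z)$ by $v(-x,-z)$ and reflecting the distributions exchanges these two cases. It preserves Assumption 1, jumps, and kinks, and it reverses the orders on both skill distributions and matchings. So assume the first case, and let $c$ be the smallest maximizer of $u'$ on $[a_0,b]$.

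Let $\sigma(s,z)=(u(z)-u(s))/(z-s)$, with $\sigma(s,s)=u'(s)$. This function is continuous. Call $s\in[a_0,c)$ *admissible* if

$$\sigma(s,c)>\max\{\sigma(s,s),\sigma(s,b)\}.$$

For admissible $s$, let $r_s$ be the maximum of $\sigma(s,\cdot)$ on $[s,b]$, and let $Z_s$ be the set of maximizers. Then $Z_s$ is a compact subset of $(s,b)$. The line $L_s(z)=u(s)+r_s(z-s)$ lies above $u$ on $[s,b]$ and touches it exactly on $\{s\}\cup Z_s$. Moreover,

$$u'(s)<r_s\qquad\text{and}\qquad u'=r_s\ \text{ on }Z_s. \tag{14}$$

An admissible point exists. Since $\sigma(c,b)<\sigma(c,c)$, there is $a_1\in[a_0,c)$ with $\sigma(s,b)<\sigma(s,c)$ for all $s\in[a_1,c]$. Let $a$ minimize $u'$ on $[a_1,c]$. Then $u'(a)<u'(c)$, so $a<c$ and $\sigma(a,a)<\sigma(a,c)$. Thus $a$ is admissible.

Let $z_1=\min Z_a$. By continuity, some $\hat a\in(a,z_1)$ is also admissible. Put $\varepsilon=L_a(\hat a)-u(\hat a)>0$. For $z\in(\hat a,b]$,

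$$\sigma(\hat a,z)\leq r_a+\frac{\varepsilon}{z-\hat a},\qquad\text{with equality at }z=z_1.$$

So no $z>z_1$ lies in $Z_{\hat a}$, and $r_{\hat a}>r_a=u'(z_1)$. By (14), $z_1\notin Z_{\hat a}$ either. Therefore

$$\max Z_{\hat a}<\min Z_a. \tag{15}$$

*Step 2: Nearly identical firms.* Choose $\rho>0$ so small that, for both $s=a$ and $s=\hat a$, the distribution $G^s=(1-\rho)\delta_s+\rho\delta_b$ has mean $m_s<\min Z_s$. Let $N_n(t)$ be the normal distribution with mean $t$ and variance $1/n$, conditioned on $X$ or $Y$ as appropriate. Set

$$F_n=N_n(x_0),\qquad G_n^s=(1-\rho)N_n(s)+\rho N_n(b).$$

These distributions have smooth positive densities and converge weakly to $\delta_{x_0}$ and $G^s$. The monotone likelihood ratio property gives $G_n^{\hat a}\leq G_n^a$.

Fix $s\in\{a,\hat a\}$. Let $T_n$, $H_n$, and $q_n$ describe the equilibrium under $(F_n,G_n^s)$, with $q_n(\underline y)=0$. By (3), $|q_n'|\leq\max|v_z|$. Along a subsequence, $q_n$ converges uniformly to a convex $q$, and $H_n$ converges weakly to some $H$.

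Passing to the limit in (1) shows that $H$ is supported in $[s,b]$ and has mean $m_s$. Passing to the limit in the equilibrium conditions gives

$$\mathbb E_H[q]=\mathbb E_{G^s}[q],\qquad\mathbb E_H[u-q]=\pi:=\max_Y(u-q).$$

Let $\bar q$ be the chord of $q$ over $[s,b]$. Then $\mathbb E_H[q]=\bar q(m_s)=\mathbb E_H[\bar q]$. Hence

$$u\leq\pi+q\leq\pi+\bar q\quad\text{on }[s,b],\qquad\text{with equalities }H\text{-almost surely}.$$

The line $\pi+\bar q$ lies weakly above $L_s$ at $s$ and at $\min Z_s$. At the point $m_s$, strictly between them, it equals $\mathbb E_H[u]\leq L_s(m_s)$. So $\pi+\bar q=L_s$.

It follows that $H$ is concentrated on $\{s\}\cup Z_s$. Since $s<m_s<\min Z_s$, it gives positive mass to both $\{s\}$ and $Z_s$. The convex function $q$ thus meets its chord at an interior point, so $q=\bar q$ on $[s,b]$. The maximizers of $u-q$ that lie in $[s,b]$ are therefore exactly $\{s\}\cup Z_s$.

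*Step 3: Jumps and kinks.* Fix $z\in(s,\min Z_s)$, and let $x_n$ be a firm whose gap under $T_n$ contains $z$. Since $T_n$ is strictly increasing,

$$F_n(x_n)=H_n(z)\to H(z)\in(0,1).$$

So $x_n\to x_0$, and $x_n$ is interior for large $n$. Along a further subsequence, $T_{n,\pm}(x_n)\to z^\pm$, where $z^-\leq z\leq z^+$. Both limits maximize $u-q$, and $H$ gives no mass to $(z^-,z^+)$.

Because $H$ charges both $\{s\}$ and $Z_s$, we have $z^-\geq s$ and $z^+\leq\max Z_s$. By Step 2, $z^-=s$ and $z^+\in Z_s$. By (14), for large $n$,

$$v_z(x_n,T_{n,-}(x_n))<v_z(x_n,T_{n,+}(x_n)).$$

So $T_n$ jumps at $x_n$, and $q_n$ has a kink by (3).

*Step 4: Reversal.* Take a subsequence along which Steps 2 and 3 apply to both $s=a$ and $s=\hat a$, and use hats for the latter. By (15), there is $z\in(\max Z_{\hat a},\min Z_a)$. Step 2 gives $\hat H_n(z)\to1$, while $H_n(z)$ converges to a number below $1$. For large $n$, a positive mass of firms therefore has $\hat T_n(x)\leq z<T_n(x)$. The distributions $F_n$, $G_n^a$, and $G_n^{\hat a}$ have all the required properties. ∎
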